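\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tp}{^{\top}}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hd}{\widehat\delta}
\newcommand{\tL}{\widetilde L}
\newcommand{\cB}{\mathcal{B}}

\begin{document}
\begin{frontmatter}

\title{Thresholded $\ell_1$ Penalized Negative Binomial Regression for Heavy-Tailed Counts: Minimax Optimality and a Sharp Dimension Threshold under Gaussian Design}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ordinary $\ell_1$ penalized negative binomial regression (NBR) for counts that have only a moment of order $\nu\in(1,2]$. The mean is log-linear, with an $s$-sparse coefficient vector of bounded norm. Neither the data nor the loss is truncated. For standard Gaussian covariates, $s\asymp n^a$ with $0<a<1$, and $p\asymp n^b$, the $s$ largest coordinates of a suitably tuned estimator attain the minimax rate $\{s\log(ep/s)/n\}^{1-1/\nu}$ when $b>1-(1-a)/\nu$. For $\nu<2$ this threshold is sharp: below it, every penalty level loses a power of $n$. We find the exact exponent of the worst-case error for all $b>\max(a,1-1/\nu)$. For $\nu<2$, the usual rule that the penalty should exceed the score by a constant factor also loses a power of $n$. The upper bound is non-asymptotic and allows a limited number of adversarial responses.
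\end{abstract}

\begin{keyword}
negative binomial regression \sep heavy tails \sep minimax rate \sep penalized maximum likelihood \sep high-dimensional regression
\end{keyword}
\end{frontmatter}

\section{Introduction}

Counts such as doctor visits or insurance claims usually vary much more than the Poisson law allows. The standard remedy is the negative binomial regression (NBR), in which the Poisson mean is multiplied by a gamma variable. The gamma law is chosen for convenience, and it has exponential tails. In fixed dimension this choice does little harm, since the NBR remains consistent whenever the mean is correctly specified \citep{GMT84}.

In high dimension, the available theory relies on the tails. \citet{XX20} proved that the $\ell_1$ penalized NBR has $\ell_1$ error $O(s\sqrt{\log p/n})$, for negative binomial responses, a bounded fixed design and sparsity $s=o(\sqrt{n/\log p})$. \citet{ZJ22} treated the elastic net. Following the general scheme of \citet{NRWY12}, these proofs take the penalty level $\lambda$ above a multiple of $V$, the sup-norm of the score at the true parameter. The score is linear in the responses, so a single large count makes $V$ large.

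Work on heavy tails has therefore changed the estimator. For additive noise, \citet{SZF20} use a Huber loss, and \citet{LN26} study minimax rates. For generalized linear models, \citet{ZZ21} clip the data under fourth moment conditions, and \citet{ADKS22} trim the likelihood to resist corruption. Closest to our setting, \citet{XYYZ23} apply the logarithmic truncation of \citet{Cat12} to a class of losses that includes the NBR loss. With a moment of order $\nu\in(1,2)$, they bound the excess risk by $(s/n)^{1-1/\nu}$ up to logarithms. The excess risk is locally quadratic, so this corresponds to the square root of the rate obtained below. They allow heavy-tailed covariates, which we do not.

We show that when $p$ is large, the negative binomial likelihood need not be changed. It is enough to keep the $s$ largest coordinates of the penalized fit. We assume a random design, a correct mean and a coefficient vector of bounded Euclidean norm. For standard Gaussian covariates, with $s$ and $p$ powers of $n$, the results are as follows.
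\begin{enumerate}
\item If $p$ exceeds $s^{1/\nu}n^{1-1/\nu}$ by a power of $n$, the thresholded estimator attains the minimax rate $\{s\log(ep/s)/n\}^{1-1/\nu}$, with no extra logarithm. The shape of the response law may depend on the covariates.
\item For $\nu<2$ and $p$ below this threshold by a power of $n$, no penalty level attains that rate. We determine the exact exponent once $p$ exceeds $s$ and $n^{1-1/\nu}$ by a power of $n$. Up to the threshold, the worst-case error decreases as $p$ grows.
\item For $\nu<2$, every penalty level $\lambda\ge c_0V$ with $c_0>1$ loses a power of $n$, and it can be inconsistent.
\end{enumerate}
The upper bound also covers autoregressive Gaussian designs and, at the cost of one logarithm, independent sub-Gaussian covariates.

The explanation lies in the logarithmic link. The influence of a count $y$ drops to a level $T$ when its linear predictor is raised by only about $\log(y/T)$. Many small coefficients on irrelevant covariates can supply these shifts at little $\ell_1$ cost. The fit thus truncates the large counts by itself, and thresholding discards the coefficients it used to do so.

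Several earlier ideas enter. Explicit shift parameters for outliers are used by \citet{SO11} and \citet{DT19}. \citet{KLS20} observed that random irrelevant covariates act as a ridge penalty in least squares. Our Lemma~\ref{lem:spread} is a variant of the $\ell_1$ quotient property of random matrices \citep{Glu89,Woj10}; see \citet{CLG22} for related arguments on interpolating estimators. Thresholding the lasso is classical \citep{Lou08}.

Section~\ref{sec:main} states the model and the upper bounds. Section~\ref{sec:opt} gives the lower bounds and the dimension threshold, and Section~\ref{sec:con} concludes. The proofs are in the appendices.

\subsection{Notations}
We write $[p]=\{1,\dots,p\}$ and $\log_+t=\log\max(t,1)$. For a vector $w$, $\|w\|_{(d)}$ is the Euclidean norm of its $d$ largest entries in absolute value. The vector $w^{[s]}$ keeps the $s$ largest entries in absolute value and sets the others to zero. We shall use
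\begin{equation}\label{eq:norm}
|w\tp\delta|\le\|w\|_{(d)}\Big(\|\delta\|_2+\frac{\|\delta\|_1}{\sqrt d}\Big),\qquad
\|w\|_{(d')}\le\sqrt{d'/d}\,\|w\|_{(d)}\quad(d'\ge d).
\end{equation}
Both hold because every entry outside the $d$ largest is at most $\|w\|_{(d)}/\sqrt d$ in absolute value. The sub-Gaussian norm is $\|Z\|_{\psi_2}=\inf\{t>0:\E e^{Z^2/t^2}\le2\}$. The positive constants $c,C$ may change from line to line.

\section{Model and Main theorems}\label{sec:main}

\subsection{Model and penalized negative binomial regression}
Let $(x_i,y_i)$, $i\in[n]$, be independent copies of $(x,y)\in\R^p\times[0,\infty)$, where
\[
\E(y\mid x)=\mu=e^{x\tp\beta^*}.
\]
Let $X$ be the matrix with rows $x_i\tp$. Fix any working dispersion parameter $r>0$. Up to a constant, the negative log-likelihood of the NBR is the convex function
\[
L(\beta)=\frac1n\sum_{i=1}^n\Big\{y_i\log(1+re^{-x_i\tp\beta})+r\log(r+e^{x_i\tp\beta})\Big\}.
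\]
We consider the estimator of \citet{XX20} and its constrained form,
\[
\hb_\lambda\in\arg\min_{\beta\in\R^p}\{L(\beta)+\lambda\|\beta\|_1\},\qquad
\hb_{(R)}\in\arg\min_{\|\beta\|_1\le R}L(\beta).
\]
All statements apply to every minimizer. We put
\[
V=\|\nabla L(\beta^*)\|_\infty,\qquad H=\E\Big(\frac{r\mu}{r+\mu}\,xx\tp\Big).
\]

\subsection{Theoretical results}
Fix $K\ge2$ and $\nu\in(1,2]$. We use the following conditions.
\begin{itemize}
\item[\textbf{C1}.] $\beta^*$ has at most $s\in[p]$ nonzero entries, and $\|\beta^*\|_2\le K$.
\item[\textbf{C2}.] For every unit vector $v$, $\|x\tp v\|_{\psi_2}\le K$ and $\E(x\tp v)^2\ge K^{-2}$.
\item[\textbf{C3}.] The conditional moment $h=\E(y^\nu\mid x)$ satisfies $\E h^3\le K^3$.
\item[\textbf{C4}.] $x$ is distributed as $x'+z$, with $z$ independent of $x'$. The vector $z$ has $q$ independent centered coordinates with $\E z_j^2\ge K^{-2}$ and $\|z_j\|_{\psi_2}\le K$, and its other coordinates are zero.
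\item[\textbf{C5}.] $\|H^{-1}w\|_{(s)}\le K\|w\|_{(s)}$ for all $w\in\R^p$.
\end{itemize}

With a suitable $K$, Condition \textbf{C3} covers every mixed Poisson model whose mixing variable has a bounded conditional moment of order $\nu$. Given \textbf{C2}, Condition \textbf{C4} holds with $q=p$ for independent centered covariates, and with a Gaussian $z$ for $x\sim N(0,\Sigma)$. Condition \textbf{C5} is used only for the thresholding step. It holds, with a larger $K$, for independent centered covariates, and for $N(0,\Sigma)$ if $\Sigma^{-1}$ has bounded absolute row sums (\ref{app:prop}). This includes the autoregressive design in the simulations of \citet{XX20}.

The main theorem has a free integer parameter $d\in[p]$, and its basic case is $d=s$. Put
\begin{equation}\label{eq:kem}
k=k_d=d\log(ep/d),\qquad \epsilon=\epsilon_d=(k/n)^{1-1/\nu},\qquad
m=\big\lceil d/\epsilon+k\log(en/k)\big\rceil .
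\end{equation}
Let $\theta=\sqrt{\log(q/m)}$ if $z$ is Gaussian, and $\theta=1$ otherwise. Let $\kappa\ge1$ be any number such that
\begin{equation}\label{eq:kappa}
\kappa^2\theta^2\ge\log(ep/d).
\end{equation}
Thus $\kappa$ can be taken constant if $z$ is Gaussian and $q/m$ is a power of $p$. Under the conditions of the theorem, $\kappa^2=\log(ep/d)$ is always allowed.

\begin{theorem}\label{thm:main}
There is a constant $A_0=A_0(K,r)$ such that, for every $A\ge A_0$, the following holds with $c,C$ depending only on $(K,r,A)$. Assume \textbf{C1}--\textbf{C4} and
\[
k\le n,\qquad q\ge A_0m,\qquad \epsilon\max(\kappa^2,s/d)\le c .
\]
Let $\hb$ be either
\begin{itemize}
\item[(a)] $\hb_\lambda$ with $A_0\le\lambda\sqrt d/(\kappa\epsilon)\le A$, or
\item[(b)] $\hb_{(R)}$ with $A_0\le R/(\kappa\sqrt d)\le A$, provided $d\ge s$.
\end{itemize}
Then, with probability at least $1-Ce^{-\sqrt k/2}$,
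\begin{equation}\label{eq:main1}
\|\hb-\beta^*\|_2^2+\|H(\hb-\beta^*)\|_{(d)}\le C\kappa^2\epsilon ,
\end{equation}
and, if \textbf{C5} also holds,
\begin{equation}\label{eq:main2}
\|\hb^{[s]}-\beta^*\|_2\le C\kappa^2\epsilon\sqrt{\max(1,s/d)} .
\end{equation}
On the same event, both bounds remain true if the responses in a set $I\subset[n]$ are replaced by values $y_i'\ge0$. The set and the values may depend on all the data, subject to
\begin{equation}\label{eq:cont}
\sum_{i\in I}\big\{\log(en)+\log^2(1+y_i')\big\}\le k .
\end{equation}
\end{theorem}

The proof is in \ref{app:main}, and it does not use the event $\{\lambda\ge V\}$. For $d=s$ and bounded $\kappa$, the fit itself has error $O(\sqrt{\epsilon_s})$. Its $s$ largest coordinates have $\ell_2$ error $O(\epsilon_s)$, and hence $\ell_1$ error $O(\sqrt s\,\epsilon_s)$. Larger values of $d$ give more confidence and allow more contamination. For example, \eqref{eq:cont} allows a constant multiple of $k/\log^2(en)$ arbitrary responses of polynomial size. Smaller values of $d$ require fewer covariates.

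The constants in Theorem~\ref{thm:main} do not depend on $\nu$. This leads to two simple tunings.

\begin{proposition}\label{prop:simple}
Assume \textbf{C1}--\textbf{C5} with a Gaussian $z$ and $q\ge\max(n^2,p/2)$. There are $c,C$ depending only on $(K,r)$ with the following properties.
\begin{itemize}
\item[(i)] Let $R=2A_0\sqrt s$, which does not involve $\nu$. If $\epsilon_s\le c$, then with probability at least $1-Ce^{-\sqrt{k_s}/2}$,
\[
\|\hb_{(R)}^{[s]}-\beta^*\|_2\le C\Big\{\frac{s\log(ep/s)}{n}\Big\}^{1-1/\nu}.
\]
\item[(ii)] Let $\nu=2$ and $\lambda=3A_0\sqrt{\log p/n}$. For every $t\ge0$ with $\sqrt{s\log p}+t\le c\sqrt n$, with probability at least $1-Ce^{-t}$,
\[
\|\hb_\lambda^{[s]}-\beta^*\|_2\le C\,\frac{\sqrt{s\log p}+t}{\sqrt n}.
\]
\end{itemize}
\end{proposition}

\begin{remark}
Part (ii) uses a penalty of the same order as that of \citet{XX20}. For these random designs, it replaces the negative binomial law by a second moment condition. It allows $s$ up to a multiple of $n/\log p$, and it gives an exponential deviation bound with a single value of $\lambda$.
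\end{remark}

\section{Optimality and the dimension threshold}\label{sec:opt}

Let $\mathcal P$ be the class of laws such that $x\sim N(0,I_p)$, $y$ is a nonnegative integer with conditional mean $\mu=e^{x\tp\beta^*}$, $\beta^*$ has at most $s$ nonzero entries, and
\[
\|\beta^*\|_2\le1,\qquad \E(y^\nu\mid x)\le3(1+\mu)^2 .
\]
These laws satisfy \textbf{C1}--\textbf{C5} with $q=p$, a Gaussian $z$, and $K$ depending only on $r$. First, no estimator improves on the rate $\epsilon_s$.

\begin{theorem}\label{thm:lower}
Let $\nu\in(1,2]$, $s\le p/4$ and $24\le k_s\le n$. There is $c_\nu>0$, depending only on $\nu$, such that every estimator $\widetilde\beta$ satisfies
\[
\sup_{\mathcal P}\PP\big(\|\widetilde\beta-\beta^*\|_2\ge c_\nu\epsilon_s\big)\ge1/2 .
\]
\end{theorem}

We next determine how many covariates the penalized NBR needs. Fix $\nu\in(1,2)$, $0<a<1$ and $b\ge a$. Let $s=\lceil n^a\rceil$ and $p=\lceil n^b\rceil$, and let $n\to\infty$. Define
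\[
b_*=1-\frac{1-a}{\nu},\qquad
t_*=\max\Big\{\frac{1-a}{\nu},\ \min\Big(1-b,\frac1\nu\Big)\Big\},\qquad
\gamma=\frac{1-a}{2}-\Big(1-\frac\nu2\Big)t_* .
\]
For $b\ge b_*$, $\gamma$ equals the minimax exponent $(1-a)(1-1/\nu)$. For $b<b_*$ it is strictly smaller.

\begin{theorem}\label{thm:phase}
In this setting, fix $\tau>0$.
\begin{itemize}
\item[(i)] If $b>\max(a,1-1/\nu)$, there is a deterministic $\lambda=\lambda_n$ such that
\[
\sup_{\mathcal P}\PP\big(\|\hb_\lambda^{[s]}-\beta^*\|_2>n^{-\gamma+\tau}\big)\to0 .
\]
If $b>b_*$, then $n^{-\gamma+\tau}$ can be replaced by $C\epsilon_s$, with $C$ independent of $n$.
\item[(ii)] If $a\le b<b_*$, there are laws in $\mathcal P$ under which the following event has probability tending to one. For every $\lambda\ge0$, and every vector $\widetilde\beta$ obtained from $\hb_\lambda$ by setting any set of coordinates to zero,
\[
\|\widetilde\beta-\beta^*\|_2\ge n^{-\gamma-\tau}.
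\]
\end{itemize}
\end{theorem}

With Theorem~\ref{thm:lower}, this shows that $\gamma$ is the exact worst-case exponent for $b>\max(a,1-1/\nu)$. Part (ii) holds for all $\lambda$ at once, so it covers cross-validation and the constrained form. With $b=a$ and $\lambda=0$, it also covers the classical NBR fitted on the true support.

Finally, we consider penalties that dominate the score.

\begin{proposition}\label{prop:score}
In the same setting, fix $c_0>1$ and $\tau>0$. There are a constant $c>0$ and, for large $n$, laws in $\mathcal P$ with
\[
\|\beta^*\|_2\ge\min\big(c,\ n^{a/2+1/\nu-1-\tau}\big),
\]
under which, with probability tending to one, $\hb_\lambda=0$ for every $\lambda\ge c_0V$.
\end{proposition}

\begin{remark}
Such penalties lose a power of $n$ for every $a$, and they are inconsistent when $a>2-2/\nu$. The exact choice of \citet{XX20} is $c_0$ times the $(1-\alpha)$-quantile of $V$, so it is of this kind with probability at least $1-\alpha$.

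For example, take $\nu=3/2$ and $s\asymp\sqrt n$, and ignore factors $n^{o(1)}$. The worst-case error is at least $n^{-1/12}$ if $\lambda\ge c_0V$, and at least $n^{-1/8}$ for the classical NBR on the true support. For the well-tuned thresholded estimator it is $p^{-1/4}$ when $1/2<b\le2/3$, and it is the minimax rate $n^{-1/6}$ when $b\ge2/3$.
\end{remark}

\section{Conclusion}\label{sec:con}
With enough Gaussian covariates, the thresholded $\ell_1$ penalized NBR is minimax optimal under a moment condition of any order $\nu\in(1,2]$. For $\nu<2$, the number of covariates required is $s^{1/\nu}n^{1-1/\nu}$ up to a factor $n^{o(1)}$, and the rule $\lambda\ge c_0V$ must be given up. Our results need a random design, a bound on $\|\beta^*\|_2$, and upper bounds on $s$ and $K$ for tuning. We do not treat fixed designs, and we have not optimized the constants.

\appendix
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
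\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

In the four lemmas below, $k\le n$ and the constants depend only on $(K,r)$. Only the last lemma uses \textbf{C4}. Put $T=(n/k)^{1/\nu}\ge1$, so that
\[
T^{-\nu}=k/n,\qquad T^{1-\nu}=Tk/n=\epsilon .
\]
Let $\phi(\eta)=e^\eta/(r+e^\eta)$ and $g(\eta)=\log(1+re^{-\eta})$. Then $g'=\phi-1$, $0<\phi'\le1$, $|\phi''|\le1$, and
\[
0\le g(\eta)\le\min\{re^{-\eta},\ \log(1+r)+|\eta|\}.
\]

Write $y_i'$ for the responses used in $L$, so that $y_i'=y_i$ for $i\notin I$. Let $\widetilde y_i=\min(y_i,T)$, and let $\tL$ be the loss computed from the $\widetilde y_i$. This truncation appears only in the proof. With $O=\{i:y_i>T\}\cup I$,
\begin{equation}\label{eq:split}
L=\tL+D,\qquad D(\beta)=\frac1n\sum_{i\in O}(y_i'-\widetilde y_i)g(x_i\tp\beta),\qquad
\nabla D(\beta)=-X\tp\xi(\beta),
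\end{equation}
where $\xi_i(\beta)=(y_i'-\widetilde y_i)\{1-\phi(x_i\tp\beta)\}/n$ vanishes outside $O$. Let $X_O$ consist of the rows of $X$ indexed by $O$.

Let $Q(\delta)=\E\{L(\beta^*+\delta)-L(\beta^*)\}$, computed without contamination. For $\rho\ge1$, let
\[
\cB(\rho)=\{\delta:\|\delta\|_2\le1,\ \|\delta\|_1\le\rho\sqrt d\}.
\]
By \eqref{eq:norm}, $|w\tp\delta|\le2\rho\|w\|_{(d)}$ on $\cB(\rho)$. Taking a $1/2$-net of the unit sphere on each support of size $d$, we obtain a set $\mathcal V$ of unit vectors with
\[
|\mathcal V|\le\binom pd5^d\le e^{3k},\qquad \|w\|_{(d)}\le2\max_{v\in\mathcal V}v\tp w .
\]

\begin{lemma}\label{lem:pop}
We have $\nabla Q(0)=0$ and $\nabla^2Q(0)=H$. For $\|\delta\|_2\le1$,
\[
cI_p\preceq\nabla^2Q(\delta)\preceq CI_p,\qquad \|\nabla Q(\delta)-H\delta\|_2\le C\|\delta\|_2^2 .
\]
\end{lemma}
\begin{proof}
With $\beta=\beta^*+\delta$,
\[
\nabla Q(\delta)=\E[\{(\mu+r)\phi(x\tp\beta)-\mu\}x],\qquad
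\nabla^2Q(\delta)=\E[(\mu+r)\phi'(x\tp\beta)xx\tp].
\]
This gives the values at $0$. By \textbf{C1} and \textbf{C2}, each moment of $\mu$ is bounded by a constant. The two upper bounds follow from H\"older's inequality and the bounds on $\phi'$ and $\phi''$.

Since $\|\beta\|_2\le K+1$, the Cauchy--Schwarz inequality gives $M_0=M_0(K)$ such that $\E[(x\tp v)^2 1\{|x\tp\beta|>M_0\}]\le K^{-2}/2$ for all unit $v$. Hence $v\tp\nabla^2Q(\delta)v\ge\frac12rK^{-2}\min_{|\eta|\le M_0}\phi'(\eta)$.
\end{proof}

\begin{lemma}\label{lem:dev}
Fix $\rho\ge1$. With probability at least $1-e^{-k}$, for all $\delta\in\cB(\rho)$,
\[
\|\nabla\tL(\beta^*+\delta)-\nabla Q(\delta)\|_{(d)}\le C\rho\epsilon,\qquad
|\tL(\beta^*+\delta)-\tL(\beta^*)-Q(\delta)|\le C\rho^2\epsilon .
\]
\end{lemma}
\begin{proof}
The second bound follows from the first by integrating along the segment from $0$ to $\delta$. Since $(y-T)_+\le T^{1-\nu}y^\nu$,
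\[
\|\E\nabla\tL(\beta^*+\delta)-\nabla Q(\delta)\|_2\le\epsilon\sup_{\|v\|_2=1}\E(h|x\tp v|)\le C\epsilon .
\]
It remains to bound the centered gradient.

Let $W=\widetilde y+r$. For integers $j\ge2$, $\E(W^j\mid x)\le C^jT^{j-\nu}(1+h)$. H\"older's inequality with exponents $(3,3,3)$, together with \textbf{C2} and \textbf{C3}, gives for unit vectors $v,v'$
\begin{equation}\label{eq:mom}
\E|Wx\tp v|^j+\E|W(x\tp v)(x\tp v')|^j\le j!\,(CT)^jk/n .
\end{equation}
Expanding the exponential shows that, for any $B>0$,
\begin{equation}\label{eq:mgf}
\E Y=0\ \text{ and }\ \E|Y|^j\le j!\,B^jk/n\ \ (j\ge2)\quad\Longrightarrow\quad \E e^{Y/(2B)}\le e^{k/n}.
\end{equation}

Fix $v\in\mathcal V$, and put
\[
f_i(\delta)=\{W_i\phi(x_i\tp(\beta^*+\delta))-\widetilde y_i\}x_i\tp v,\qquad
Z=\sup_{\delta\in\cB(\rho)}\Big|\sum_{i=1}^n\{f_i(\delta)-\E f_i(\delta)\}\Big| .
\]
Then $|f_i(\delta)|\le F_i:=W_i|x_i\tp v|$. Let $\varsigma_i$ be independent random signs. The contraction inequality \citep[Theorem 4.12]{LT91} states that $\E\sup_t|\sum\varsigma_i\varphi_i(t_i)|\le2\,\E\sup_t|\sum\varsigma_it_i|$, where $t$ ranges over a bounded subset of $\R^n$ and the $\varphi_i$ are $1$-Lipschitz with $\varphi_i(0)=0$. Given the data, $f_i(\delta)-f_i(0)$ is such a function of $W_i(x_i\tp v)(x_i\tp\delta)$. After symmetrization, we obtain
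\[
\E Z\le(n\E F_1^2)^{1/2}+16\rho\,\E\max_{v'\in\mathcal V}\sum_{i=1}^n\varsigma_iW_i(x_i\tp v)(x_i\tp v')\le C\rho Tk .
\]
The last step uses \eqref{eq:mom}, \eqref{eq:mgf} and $\log|\mathcal V|\le3k$.

For concentration we use the martingale argument of \citet{Yur76}. Replacing observation $i$ by an independent copy changes $Z$ by at most $F_i+F_i'$, where $F_i'$ is the corresponding copy of $F_i$. So the $i$th Doob martingale difference of $Z$ is at most $F_i+\E F_i$ in absolute value. Applying \eqref{eq:mgf} conditionally gives $\E e^{(Z-\E Z)/(CT)}\le e^k$. Hence $Z\le C\rho Tk$ with probability at least $1-e^{-4k}$. A union bound over $\mathcal V$ and the identity $Tk/n=\epsilon$ finish the proof.
\end{proof}

\begin{lemma}\label{lem:out}
There is $C_1\ge2$ such that, with probability at least $1-Ce^{-\sqrt k/2}$, for every contamination satisfying \eqref{eq:cont},
\[
|O|+\sum_{i\in O}\big\{(x_i\tp\beta^*)^2+\log_+^2(y_i'/T)\big\}\le C_1k,
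\]
and $\|X\tp\xi\|_{(d)}\le C_1\sqrt k\,\|\xi\|_2$ for every $\xi\in\R^n$ supported on $O$.
\end{lemma}
\begin{proof}
For $v\in\mathcal V\cup\{\beta^*/K\}$, let $Y_i=1+(x_i\tp v)^2/(2K^2)$, so that $\E e^{2Y_i}\le2e^2$. Since $\PP(y>T\mid x)\le hk/n$, the Cauchy--Schwarz inequality gives
\[
\E\exp\Big(\sum_{i:\,y_i>T}Y_i\Big)\le(1+Ck/n)^n\le e^{Ck}.
\]
There are at most $e^k$ sets $I$ with $|I|\le k/\log(en)$, and each fixed one satisfies $\E\exp(\sum_{i\in I}Y_i)\le4^k$. By Markov's inequality and a union bound, with probability at least $1-e^{-k}$ we have $\sum_{i\in O}Y_i\le Ck$ for all these $v$ and $I$. This bounds $|O|$ and $\|X_O\beta^*\|_2^2$. It also gives
\[
\|X\tp\xi\|_{(d)}\le2\|\xi\|_2\max_{v\in\mathcal V}\|X_Ov\|_2\le C\sqrt k\,\|\xi\|_2 .
\]

Next let $U_i=\log_+(y_i/T)$. For $t\ge0$, $\PP(U_i>t)\le K(k/n)e^{-t}$. So $\max_iU_i\le\sqrt k$ outside an event of probability $Kke^{-\sqrt k}$. Moreover,
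\[
\E\exp\Big(\frac{U_i^2\,1\{U_i\le\sqrt k\}}{2\sqrt k}\Big)\le1+\frac{\E(U_i^2e^{U_i/2})}{2\sqrt k}\le1+\frac{C\sqrt k}{n}.
\]
Hence $\sum_iU_i^2\le Ck$ with probability at least $1-Ce^{-\sqrt k/2}$. For $i\in I$, use $\log_+(y_i'/T)\le\log(1+y_i')$ and \eqref{eq:cont}.
\end{proof}

The last lemma says that a combination of few rows of $X$ is spread over many coordinates.

\begin{lemma}\label{lem:spread}
Let $q\ge A_0m$ with $A_0$ large enough, and put $c_1=1/(4K)$. With probability at least $1-2e^{-k}$, for every $\xi\in\R^n$ with at most $C_1k$ nonzero entries, at least $2m$ coordinates of $X\tp\xi$ have absolute value at least $c_1\theta\|\xi\|_2$.
\end{lemma}
\begin{proof}
Let $J$ be the set of $q$ coordinates in \textbf{C4}, and let $\omega=\sqrt{m/q}$. For large $A_0$, $\omega$ is small and $\theta\ge1$.

Fix a unit vector $\xi$. Given $x_1',\dots,x_n'$, the coordinates $(X\tp\xi)_j=u_j+\zeta_j$, $j\in J$, are independent. Here $u_j$ is fixed, and $\zeta_j=\sum_i\xi_iz_{ij}$ is centered, with variance at least $K^{-2}$ and $\|\zeta_j\|_{\psi_2}\le C$. Thus $\E(u_j+\zeta_j)^4\le C\{\E(u_j+\zeta_j)^2\}^2$, and the Paley--Zygmund inequality gives $\PP(|u_j+\zeta_j|\ge2c_1)\ge c$. If $z$ is Gaussian, then
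\[
\PP(|u_j+\zeta_j|\ge2c_1\theta)\ge\PP\{|N(0,1)|\ge\theta/2\}\ge ce^{-\theta^2/4}=c\sqrt\omega .
\]
In both cases each coordinate reaches $2c_1\theta$ in absolute value with probability at least $\omega$. By Chernoff's bound, at least $q\omega/2$ coordinates do so, outside an event of probability $e^{-q\omega/8}=e^{-m/(8\omega)}$.

Let $\ell=\min(n,\lfloor C_1k\rfloor)\ge k$. Then $\ell\le C_1m$ and $\log\binom n\ell\le\ell\log(en/k)\le C_1m$. For an $\ell$-sparse unit $\xi$ and a unit $v$ supported on $J$, the variable $\xi\tp Xv$ has mean at most $C\sqrt\ell\le C\sqrt q$. Its centered version has $\psi_2$-norm at most $C$. A union bound over $1/4$-nets, which involves at most $\binom n\ell9^{\ell+q}\le e^{Cq}$ pairs, shows that with probability at least $1-e^{-q}$,
\begin{equation}\label{eq:op}
\|(X\tp\xi)_J\|_2\le C\sqrt q\,\|\xi\|_2\quad\text{for all $\ell$-sparse }\xi .
\end{equation}

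On each support of size $\ell$, take a net of the unit sphere of radius $\varrho=c'\sqrt\omega$. By \eqref{eq:op}, for a small constant $c'$, passing from a unit vector to a nearest net point changes at most $q\omega/4$ coordinates of $(X\tp\xi)_J$ by more than $c_1$. The nets have at most $\exp[C_1m\{1+\log(3/\varrho)\}]$ points in total. For small $\omega$, the Chernoff bound therefore holds at all of them with probability at least $1-e^{-m}$. Every $\ell$-sparse unit vector then has at least $q\omega/4=m/(4\omega)\ge2m$ coordinates of the required size.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We work on the events of Lemmas \ref{lem:dev}--\ref{lem:spread}, with the deterministic values of $\rho$ given in Step 2. Numbered constants depend only on $(K,r)$. The others may also depend on $A$. By \eqref{eq:kem} and \eqref{eq:kappa},
\[
\sqrt k/\theta\le\kappa\sqrt d,\qquad d/m\le\epsilon .
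\]

\emph{Step 1: a point that absorbs the large counts.}
Let $\mathcal K=\{\delta:\|\delta\|_1\le1,\ \|\delta\|_\infty\le1/m\}$, and note that $\|\delta\|_2\le m^{-1/2}$ on $\mathcal K$. For $\xi$ supported on $O$, the quantity $\sup_{\delta\in\mathcal K}\xi\tp X\delta$ is the mean of the $m$ largest absolute entries of $X\tp\xi$. By Lemma~\ref{lem:spread}, it is at least $c_1\theta\|\xi\|_2$. The compact convex set $X_O\mathcal K$ therefore contains the Euclidean ball of radius $c_1\theta$. By Lemma~\ref{lem:out}, there is $\beta^\circ=\beta^*+\delta^\circ$ such that
\[
x_i\tp\beta^\circ=\log_+(y_i'/T)\quad(i\in O),\qquad
\|\delta^\circ\|_1\le C_2\kappa\sqrt d,\qquad
\|\delta^\circ\|_2\le C_2\kappa\sqrt\epsilon<1,
\]
where $C_2\ge1$. For $i\in O$ we have $y_i'g(x_i\tp\beta^\circ)\le rT$, so $D(\beta^\circ)\le rC_1\epsilon$.

Let $\rho\ge C_2\kappa$ and $\delta\in\cB(\rho)$. Applying Lemma~\ref{lem:out} to the vector of signs of $X_O\delta$ gives $\|X_O\delta\|_1\le2\rho C_1\sqrt{k|O|}$. Hence
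\[
D(\beta^*+\delta)\ge-\frac Tn\sum_{i\in O}\big\{\log(1+r)+|x_i\tp\beta^*|+|x_i\tp\delta|\big\}\ge-C_3\rho\epsilon .
\]
Now apply Lemmas \ref{lem:pop} and \ref{lem:dev} at $\delta$ and at $\delta^\circ$. This gives
\begin{equation}\label{eq:basic}
L(\beta^*+\delta)-L(\beta^\circ)\ge c_4\|\delta\|_2^2-C_4\rho^2\epsilon,\qquad \delta\in\cB(\rho).
\end{equation}

\emph{Step 2: localization.} Let $\hd=\hb-\beta^*$. We show that in both cases $\hb$ minimizes $L+\lambda\|\cdot\|_1$ for some $\lambda\ge0$, and that
\begin{equation}\label{eq:loc}
\lambda\sqrt d\le C\kappa\epsilon,\qquad \hd\in\cB(\rho)\ \text{ with }\ \rho\le C\kappa,\qquad \|\hd\|_2^2\le C\kappa^2\epsilon .
\end{equation}
We localize by convexity, as in \citet{vdG08}.

In case (a), take $\rho=(C_2+3)\kappa$. Let $\mathcal C$ be the convex set of all $\delta$ such that the penalized objective at $\beta^*+\delta$ is at most its value at $\beta^\circ$. It contains $\delta^\circ$ and $\hd$. Note that
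\[
\|\beta^*+\delta\|_1-\|\beta^\circ\|_1\ge\|\delta\|_1-2\sqrt s\,\|\delta\|_2-\|\delta^\circ\|_1 .
\]
For $\delta\in\mathcal C\cap\cB(\rho)$, this and \eqref{eq:basic} give
\[
\frac{c_4}2\|\delta\|_2^2+\lambda\|\delta\|_1\le C_4\rho^2\epsilon+C_2\lambda\kappa\sqrt d+\frac{2\lambda^2s}{c_4}\le(C_2+2)\lambda\kappa\sqrt d .
\]
The last step holds if $A_0\ge C_4(C_2+3)^2$ and $s\epsilon/d\le c_4/(2A)$. Thus $\|\delta\|_1<\rho\sqrt d$ and $\|\delta\|_2^2\le C\kappa^2\epsilon<1$. So $\mathcal C$ meets $\cB(\rho)$ but not its boundary, and therefore $\mathcal C\subset\cB(\rho)$. This proves \eqref{eq:loc}.

In case (b), take $\rho=3A\kappa$ and $A_0\ge K+C_2+1$. Since $\|\beta^*\|_1\le K\sqrt d$, we have $\|\beta^\circ\|_1\le R-\kappa\sqrt d$, and every feasible point has $\|\delta\|_1\le2R<\rho\sqrt d$. Let $\mathcal C$ be the set of feasible $\delta$ with $L(\beta^*+\delta)\le L(\beta^\circ)$. By \eqref{eq:basic}, $\|\delta\|_2^2\le C\kappa^2\epsilon<1$ on $\mathcal C\cap\cB(\rho)$, so again $\mathcal C\subset\cB(\rho)$. There is a Lagrange multiplier $\lambda\ge0$ such that $\hb$ minimizes $L+\lambda\|\cdot\|_1$ and $\lambda\|\hb\|_1=\lambda R$. Then
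\[
\lambda\kappa\sqrt d\le\lambda(R-\|\beta^\circ\|_1)\le L(\beta^\circ)-L(\hb)\le C_4\rho^2\epsilon ,
\]
and \eqref{eq:loc} follows.

\emph{Step 3: the large counts have small residuals.}
Let $\xi=\xi(\hb)$ and $w=X\tp\xi-\nabla Q(\hd)$. Optimality gives $\|\nabla L(\hb)\|_\infty\le\lambda$. By \eqref{eq:split}, \eqref{eq:loc} and Lemmas \ref{lem:pop} and \ref{lem:dev},
\[
\|w\|_{(d)}\le C\kappa\epsilon,\qquad \|\nabla Q(\hd)\|_2\le C\kappa\sqrt\epsilon .
\]
Since $m\ge d/\epsilon\ge d$, the $m$th largest absolute entry of each of these two vectors is at most $C\kappa\epsilon/\sqrt d$. The $2m$th largest absolute entry of their sum $X\tp\xi$ is therefore at most $C\kappa\epsilon/\sqrt d$. Lemma~\ref{lem:spread} now yields
\[
\|\xi\|_2\le\frac{C\kappa\epsilon}{\theta\sqrt d}.
\]
Lemma~\ref{lem:out} then gives $\|X\tp\xi\|_{(d)}\le C\kappa^2\epsilon$. Consequently
\[
\|H\hd\|_{(d)}\le\|X\tp\xi\|_{(d)}+\|w\|_{(d)}+C\|\hd\|_2^2\le C\kappa^2\epsilon ,
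\]
which proves \eqref{eq:main1}.

\emph{Step 4: thresholding.}
Let $S$ be a set of size $s$ that contains the support of $\beta^*$, and let $\widehat S$ be the set of retained coordinates. The sets $S\setminus\widehat S$ and $\widehat S\setminus S$ have equal size, so
\[
\|\hb_{S\setminus\widehat S}\|_2\le\|\hb_{\widehat S\setminus S}\|_2=\|\hd_{\widehat S\setminus S}\|_2 .
\]
Hence, by \textbf{C5},
\[
\|\hb^{[s]}-\beta^*\|_2\le\|\hd_{\widehat S}\|_2+\|\hd_{S\setminus\widehat S}\|_2+\|\hb_{S\setminus\widehat S}\|_2\le3\|\hd\|_{(s)}\le3K\|H\hd\|_{(s)} .
\]
Now \eqref{eq:main2} follows from \eqref{eq:norm} and \eqref{eq:main1}.
\end{proof}

\section{Proof of Proposition \ref{prop:simple} and verification of C5}\label{app:prop}

\begin{proof}[Proof of Proposition \ref{prop:simple}]
Suppose that $\epsilon_d$ is small. Then $k/n\le\epsilon^2$ is small, $n$ is large, and $d/\epsilon\le k/\epsilon\le\sqrt{nk}$. Hence $d\le m\le n$ and $q\ge n^2\ge A_0m$. Also $\theta^2\ge\frac12\log q$ and $\log(ep/d)\le2\log q$, so $\kappa=2$ satisfies \eqref{eq:kappa}. Part (i) is Theorem~\ref{thm:main}(b) with $d=s$.

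For part (ii), take $d=s+\lceil8t^2/\log p\rceil\le n$. Since $p\ge n^2$, we have $\frac12\log p\le\log(ep/d)\le\frac32\log p$. Therefore
\[
4t^2\le k\le3s\log p+12t^2,\qquad A_0\le\frac{\lambda\sqrt d}{2\epsilon}\le3A_0 .
\]
Apply Theorem~\ref{thm:main}(a) with $A=3A_0$.
\end{proof}

To verify \textbf{C5}, assume \textbf{C1} and \textbf{C2}, and let $S$ be a set of size $s$ containing the support of $\beta^*$. Suppose that $x_{S^c}=Bx_S+\zeta$, where $B$ is a matrix and $\zeta$ is centered and independent of $x_S$. This holds for centered Gaussian covariates and for independent centered covariates. Let $\Sigma=\E xx\tp$ and $\bar w=\E\{r\mu/(r+\mu)\}\ge c$.

In the coordinates $(x_S,\zeta)$, both $H$ and $\bar w\Sigma$ are block diagonal, with the same second block. The change of coordinates leaves $x_S$ unchanged, so $G=H^{-1}-(\bar w\Sigma)^{-1}$ vanishes outside $S\times S$. By Lemma~\ref{lem:pop} and \textbf{C2}, $G$ has bounded spectral norm, so $\|Gw\|_2\le C\|w\|_{(s)}$. If the absolute row sums of $\Sigma^{-1}$ are at most $K'$, then \eqref{eq:norm} gives $|w\tp\Sigma^{-1}v|\le2K'\|w\|_{(s)}$ for every $s$-sparse unit $v$. These two bounds give \textbf{C5}, with a constant depending only on $(K,K',r)$.

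\section{Proof of Theorem \ref{thm:lower}}

As in \citet{DLLO16}, we hide a change of mean in rare large values. Counts are nonnegative and $x\tp\beta$ is unbounded, so we use large values on many scales.

Take $d=s$ and $T=(n/k)^{1/\nu}$. Choose the integer $J\ge0$ with $2^J\le T<2^{J+1}$. For $0\le j\le J$, put
\[
T_j=2^{J-j},\qquad \varrho=2^{(\nu-1)/2},\qquad w_j=\tfrac12(1-\varrho^{-1})\,T_0^{1-\nu}\varrho^j .
\]
Then $\sum_jw_j\le\sum_jw_jT_j^{\nu-1}\le1/2$. Given $x$, let $y=N_*+\sum_jT_jN_j$, where $N_*,N_0,\dots,N_J$ are independent Poisson variables. Under a reference law, $N_j$ has mean $w_j/T_j$ and $N_*$ has mean $1-\sum_jw_j$.

For a parameter $\beta$, let $\mu=e^{x\tp\beta}$ and $\Delta=\mu-1$. If $|\Delta|\le w_J$, let $j(x)$ be the first index with $|\Delta|\le w_j$, and add $\Delta/T_{j(x)}$ to the mean of $N_{j(x)}$. Otherwise multiply all the means by $\mu$, and put $j(x)=J$. In both cases $\E(y\mid x)=\mu$.

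Write $y=\sum_lt_lN_l$, where the index includes $*$ and $N_l$ has mean $\Lambda_l$. The Poisson identity $\E\{Nf(N)\}=\Lambda\,\E f(N+1)$, subadditivity of $t\mapsto t^{\nu-1}$ and Jensen's inequality give
\[
\E(y^\nu\mid x)=\sum_l\Lambda_lt_l\,\E\{(y+t_l)^{\nu-1}\mid x\}\le\mu^\nu+\sum_l\Lambda_lt_l^\nu\le\mu^\nu+2(1+\mu).
\]
So the law belongs to $\mathcal P$ whenever $\beta$ is $s$-sparse and $\|\beta\|_2\le1$.

The Kullback--Leibler divergence of Poisson$(\Lambda')$ from Poisson$(\Lambda)$ is at most $(\Lambda'-\Lambda)^2/\Lambda$. In both cases, the conditional divergence from the reference law is thus at most $\Delta^2/(w_jT_j)$ with $j=j(x)$. We have $w_jT_j\ge2^{-j}w_0T_0$. If $j\ge1$, we also have $|\Delta|>w_0\varrho^{j-1}$. Hence the conditional divergence is at most
\[
\frac{2\Delta^2}{w_0T_0}\Big\{1+\big(|\Delta|/w_0\big)^{2/(\nu-1)}\Big\}.
\]
Let $\|\beta\|_2=\tau w_0$ with $\tau\le1$. Since $|\Delta|\le|x\tp\beta|e^{|x\tp\beta|}$, for each $l>0$ the moment $\E|\Delta|^l$ is at most a constant, depending on $l$, times $(\tau w_0)^l$. The divergence for $n$ observations is therefore at most $C_\nu\tau^2nw_0/T_0\le C_\nu'\tau^2k$. Choose $\tau=\tau(\nu)$ so that this is at most $k/32$.

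For $s\le p/4$, there are $\mathcal M$ vectors $\omega\in\{0,1\}^p$ with $s$ ones each, pairwise Hamming distances greater than $s/2$, and $\log\mathcal M\ge0.233\,s\log(p/s)$ \citep[Lemma 4.10]{Mas07}. In particular $\log\mathcal M\ge k/8$. The parameters $\tau w_0\omega/\sqrt s$ are separated by more than $\tau w_0/\sqrt2$, and $w_0\ge\frac12(1-\varrho^{-1})\epsilon_s$. By Fano's inequality, every test among them has maximal error probability at least
\[
1-\frac{k/32+\log2}{k/8}\ge\frac12 .
\]
Applying this to the parameter nearest to $\widetilde\beta$ proves the theorem. \qed

\section{Proofs of Theorem \ref{thm:phase} and Proposition \ref{prop:score}}

\begin{proof}[Proof of Theorem \ref{thm:phase}(i)]
Here $t_*=\max\{(1-a)/\nu,1-b\}<\min(1/\nu,1-a)$. Choose $t$ strictly between these two numbers, and let $d=\lceil n^{1-\nu t}\rceil\le s$. Up to logarithmic factors,
\[
\epsilon=n^{-t(\nu-1)},\qquad m=n^{1-t},\qquad s\epsilon/d=n^{a-1+t},\qquad p/m=n^{b-1+t}.
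\]
So Theorem~\ref{thm:main}(a) applies for large $n$, with a constant $\kappa$. It gives the error bound $n^{-(1-a)/2+(1-\nu/2)t+o(1)}$, and it suffices to take $t$ close to $t_*$.

If $b>b_*$, take $d=s$ instead. Then $m=n^{b_*+o(1)}$, $\kappa$ is again constant, and the bound is $C\epsilon_s$.
\end{proof}

The two remaining proofs use one family of laws. Fix $t$ with $(1-a)/\nu<t<1/\nu$, and put
\[
M=\lceil n^t\rceil,\qquad N=nM^{-\nu},\qquad \sigma=M\sqrt N/n .
\]
We use the notation of \ref{app:main} with $d=s$ and $I=\emptyset$. Then
\begin{equation}\label{eq:orders}
N\to\infty,\quad N=o(s),\quad T=o(M),\quad \epsilon=o(\sqrt s\,\sigma),\quad
\sqrt s\,\sigma\asymp n^{-(1-a)/2+(1-\nu/2)t}.
\end{equation}

Let $B$ be a Bernoulli$(M^{-\nu})$ variable independent of $x$. If $\mu\ge M^{1-\nu}$, let $y=M$ when $B=1$, and let $y$ be Poisson with mean $(\mu-M^{1-\nu})/(1-M^{-\nu})$ when $B=0$. If $\mu<M^{1-\nu}$, let $y$ be Poisson with mean $\mu$. For large $n$ and any $s$-sparse $\beta^*$ with $\|\beta^*\|_2\le1$, this law is in $\mathcal P$.

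With probability tending to one, $\max_i|x_i\tp\beta^*|\le2\sqrt{\log n}$. Since $T=n^{(1-a)/\nu+o(1)}$, it follows that, with probability tending to one,
\begin{equation}\label{eq:O}
O=\{i:B_i=1\},\qquad N/2\le|O|\le2N,\qquad y_i=M\quad(i\in O).
\end{equation}
On this event $\|\xi(\beta)\|_2\le\sqrt2\,\sigma$ for every $\beta$. Given the $B_i$, the rows of $X$ with $B_i=1$ are independent and standard Gaussian.

\begin{proof}[Proof of Theorem \ref{thm:phase}(ii)]
Here $t_*=\min(1-b,1/\nu)>(1-a)/\nu$. Choose $t<t_*$ close to $t_*$. Then $pM/n\to0$, so
\begin{equation}\label{eq:psigma}
p\sigma=o(\sqrt N)=o(\sqrt s),\qquad \sqrt p\,\sigma\to0 .
\end{equation}
Let $\beta_j^*=\sigma$ for $j\in S=[s]$, and $\beta_j^*=0$ otherwise.

For an $l\times l'$ standard Gaussian matrix with $l\ge l'$, all singular values lie in $[\sqrt l-\sqrt{l'}-u,\ \sqrt l+\sqrt{l'}+u]$ with probability at least $1-2e^{-u^2/2}$ \citep[Theorem II.13]{DS01}. Hence, with probability tending to one, $X_O$ has spectral norm at most $3\sqrt p$, and
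\begin{equation}\label{eq:sv}
\min_{\lambda\in\R}\|(X\tp\xi)_{S'}-\lambda\mathbf 1\|_2\ge\tfrac14\sqrt s\,\|\xi\|_2
\end{equation}
for all $\xi$ supported on $O$ and all $S'\subset S$ with $|S'|\ge0.99s$. Indeed, for a fixed $S'$, projecting out $\mathbf 1$ leaves a Gaussian matrix of size $(|S'|-1)\times|O|$. With $u=\sqrt s/2$, the failure probability is at most $2e^{-s/8}$, and there are at most $(100e)^{s/100}\le e^{0.06s}$ such sets.

We work on these events, on \eqref{eq:O}, and on the event of Lemma~\ref{lem:dev} with $\rho=1$. Let $\hb=\hb_\lambda$ for any $\lambda\ge0$, and let $\hd=\hb-\beta^*$.

We first show that the fit cannot absorb the large counts. Let $\|\beta\|_2\le C_5\sqrt p\,\sigma$, with $C_5$ a constant. By \eqref{eq:psigma}, $\beta-\beta^*\in\cB(1)$ for large $n$. By \eqref{eq:split}, \eqref{eq:norm} and Lemma~\ref{lem:dev},
\[
\|\nabla L(\beta)-\nabla Q(\beta-\beta^*)\|_2\le C\epsilon\sqrt{p/s}+3\sqrt{2p}\,\sigma\le C\sqrt p\,\sigma .
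\]
Lemma~\ref{lem:pop} gives $\beta\tp\nabla Q(\beta-\beta^*)\ge c\|\beta\|_2^2-C\|\beta\|_2\|\beta^*\|_2$. For large $C_5$, it follows that $\beta\tp\nabla L(\beta)>0$ on the sphere $\|\beta\|_2=C_5\sqrt p\,\sigma$. On the other hand, $\hb\tp\nabla L(\hb)=-\lambda\|\hb\|_1\le0$, and $u\mapsto\hb\tp\nabla L(u\hb)$ is nondecreasing. Therefore
\[
\|\hb\|_2\le C_5\sqrt p\,\sigma,\qquad \|X_O\hb\|_2\le3C_5p\sigma=o(\sqrt N).
\]
So $|x_i\tp\hb|\le1$ for at least half of the $i\in O$, and $\xi=\xi(\hb)$ satisfies $\|\xi\|_2\ge c_5\sigma$ for a constant $c_5\in(0,1)$.

Now let $S'=\{j\in S:|\hd_j|\le c_5\sigma/8\}$. On $S'$ we have $\hb_j>0$, so optimality gives
\[
(X\tp\xi)_{S'}-\lambda\mathbf 1=\{\nabla\tL(\hb)\}_{S'} .
\]
The matrix $H=r\,\E\{\phi(x\tp\beta^*)xx\tp\}$ differs from $\frac r{r+1}I_p$ by at most $C\|\beta^*\|_2$ in spectral norm. By Lemmas \ref{lem:pop} and \ref{lem:dev}, \eqref{eq:orders} and \eqref{eq:psigma},
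\[
\|\{\nabla\tL(\hb)\}_{S'}\|_2\le\|\hd_{S'}\|_2+C\big(\epsilon+\|\hd\|_2^2+\|\beta^*\|_2\|\hd\|_2\big)\le\{c_5/8+o(1)\}\sqrt s\,\sigma ,
\]
uniformly in $\lambda$. If $|S'|\ge0.99s$, this contradicts \eqref{eq:sv}.

So more than $s/100$ coordinates in $S$ have error above $c_5\sigma/8$. Setting such a coordinate to zero makes its error $\sigma$. Thus $\|\widetilde\beta-\beta^*\|_2\ge c_5\sqrt s\,\sigma/80$, and \eqref{eq:orders} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:score}]
Take $t$ close to $1/\nu$. Let $v$ have entries $s^{-1/2}$ on $[s]$ and $0$ elsewhere. Let $\beta^*=\min(\sqrt s\,\sigma,c_6)\,v$, with a small constant $c_6\le1$. By \eqref{eq:orders}, $\|\beta^*\|_2$ has the stated size. Put $u_i=x_i\tp v$ and
\[
w_i^*=\frac{(y_i+r)\phi(x_i\tp\beta^*)-y_i}{n},\qquad w_i^0=\frac{(y_i+r)\phi(0)-y_i}{n}.
\]
Then $\nabla L(\beta^*)=X\tp w^*$ and $\nabla L(0)=X\tp w^0$. The vectors $x_i-u_iv$ are independent of all the $(u_i,y_i)$. So, for $w=w^*$ or $w=w^0$, given the $(u_i,y_i)$, the vector $X\tp w$ is distributed as
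\[
(u\tp w)v+\|w\|_2(I_p-vv\tp)Z,\qquad Z\sim N(0,I_p).
\]
By Lemma~\ref{lem:pop}, $|\E u\tp w|\le C\|\beta^*\|_2\le C\sqrt s\,\sigma$. The variance of $u\tp w$ is at most $\E\{(y_1+r)^2u_1^2\}/n\le C\sigma^2$. Consequently
\[
\|X\tp w\|_\infty=\{1+o_P(1)\}\|w\|_2\sqrt{2\log p}+O_P(\sigma).
\]

With probability tending to one, \eqref{eq:O} holds and $|u_i|\le1$ for at least half of the $i\in O$. Then $\|w^*\|_2\ge c\sigma$. Also, with probability tending to one,
\[
\|w^0-w^*\|_2^2\le\frac{c_6^2}{n^2}\sum_{i=1}^n(y_i+r)^2u_i^2\le Cc_6^2\sigma^2 .
\]
Here the indices with $B_i=1$ contribute at most $CM^2N$ to the sum, by the law of large numbers, and the others contribute $O_P(n)=o_P(M^2N)$. The constants $c,C$ do not depend on $c_6$. Therefore
\[
\|\nabla L(0)\|_\infty\le\{1+Cc_6+o_P(1)\}V .
\]
For small $c_6$, the right side is less than $c_0V$ with probability tending to one. On that event, $0$ is the unique minimizer for every $\lambda\ge c_0V$.
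\end{proof}

\end{document}
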